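# ON ROUNDING IN POLYTOPES: A MEAN VALUE INEQUALITY FOR EDGE-CONVEX FUNCTIONS AND TALAGRAND'S INEQUALITY FOR 0–1 POLYTOPES WITH SHORT EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function that is convex parallel to the edges of a polytope $P$ attains its maximum at a vertex. This fact is usually exploited by rounding a point $x$ of $P$ to a vertex, and one often needs the rounding to control quantities other than the objective as well.

We study a rule that applies to every polytope. For $x$ in the relative interior of $P$, draw a linear objective uniformly from the polar of $P-x$ and maximize it over $P$. The resulting vertex has mean $x$, and we prove that the rule decreases no edge-convex function in expectation. Our main result concerns 0–1 polytopes whose adjacent vertices differ in at most $m$ coordinates. For these, the vertex satisfies Talagrand's convex distance inequality with a constant proportional to $m$, whatever $x$ and the dimension are. The order of this constant is optimal among all rules that preserve the mean.

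In particular, every point of every matroid polytope is the mean of a distribution on the vertices that has submodular dominance and weak negative regression, and that satisfies Talagrand's inequality with an absolute constant.

## 1. Introduction

Let $P\subset\mathbb R^n$ be a polytope with vertex set $V$. A function $f:P\to\mathbb R$ defines a continuous and a discrete problem,

$$\text{(CP)}\quad \max\{f(x):x\in P\},\qquad\qquad \text{(DP)}\quad \max\{f(v):v\in V\}.$$

We call $f$ *edge-convex* if it is convex on every segment of $P$ that is parallel to an edge of $P$. Tardella [26] proved that CP and DP are equivalent for such functions. The same principle underlies pipage rounding [2,7,8,14], in which a point $x$ is moved along edge directions until it becomes a vertex.

Randomized pipage rounding preserves the mean and does not decrease an edge-convex objective in expectation. In a box, independent rounding does much more, because it satisfies Talagrand's inequality [25]. Consequently all convex Lipschitz functions, and many combinatorial quantities, are concentrated, with bounds that do not involve $n$. Martingales along edge directions need not have this property (remark 3.2). We ask which polytopes admit a rounding with both kinds of guarantee. For 0–1 polytopes the answer depends only on the length of the edges.

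For $v\in\{0,1\}^n$ and $\emptyset\ne A\subset\{0,1\}^n$, Talagrand's *convex distance* is

$$d_T(v,A)=\max_{\alpha\ge0,\ |\alpha|\le1}\ \min_{u\in A}\ \sum_i\alpha_i|v_i-u_i| .$$

**THEOREM 1.1**

*Let $P$ be a polytope, let $x\in P$, and let $X$ be the random vertex of definition 2.1.*

*(i) $\mathbb E X=x$, and $\mathbb E f(X)\ge f(x)$ for every edge-convex function $f$.*

*(ii) If $V\subset\{0,1\}^n$ and adjacent vertices differ in at most $m$ coordinates, where $m\ge1$, then*

$$\Pr(X\in A)\,\Pr\big(d_T(X,A)\ge t\big)\le \exp\Big(-\frac{t^2}{64m}\Big)\qquad(\emptyset\neq A\subset V,\ t\ge0).\tag{1}$$

*(iii) If $P$ is the base polytope or the independent set polytope of a matroid, then (1) holds with $m=2$. Moreover, $X$ has weak negative regression: for every $i$, the covariance of $X_i$ with any nondecreasing function of the other coordinates is at most zero.*

If some edge changes $m$ coordinates, then no distribution on $V$ whose mean is the midpoint of that edge satisfies (1) with $64m$ replaced by a number below $m/\log4$. Thus a family of 0–1 polytopes admits mean-preserving roundings that satisfy Talagrand's inequality with a uniform constant if and only if its edges have bounded length. Given a linear optimization oracle for a rational polytope, $X$ can be sampled approximately in polynomial time (remark 2.1).

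The closest earlier results concern matroids.

- Swap and pipage rounding give (i), Chernoff bounds for linear functions, lower tail bounds for submodular functions and matrix Chernoff bounds [8,14].
- Strongly Rayleigh distributions concentrate Lipschitz functions [19], but some matroids are not the support of any such distribution [5].
- Maximum entropy distributions on bases also concentrate Lipschitz functions [10]. However, they can have positively correlated elements [24], and then (i) fails for $f(z)=-z_iz_j$.
- The convex distance inequality is known for independent Bernoulli variables conditioned on their sum [1], which is the case of uniform matroids.
- Peres, Singh and Vishnoi [20] proposed a Gaussian walk to obtain negative dependence of the type in (iii). To our knowledge, the existence of distributions with weak negative regression for all matroids and all marginals has nevertheless remained unsettled (see [22]).

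We know of no earlier proof of (1), for any rounding rule, that covers all matroids and all marginals.

The distribution of $X$ is itself classical. Its probabilities are the Wachspress coordinates of $x$, in the polar form of Ju et al. [16], and it is a moment measure in the sense of Cordero-Erausquin and Klartag [9]. Propositions 2.1 and 2.3 are known, and we include their short proofs. What we add is the inequality for edge-convex functions, the concentration theory of sections 3 and 4, and the consequences for matroids.

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the unit vectors and $a^+$ for $\max\{a,0\}$. The notation $u\sim v$ means that the vertices $u$ and $v$ are adjacent, and $\operatorname{ri}P$ is the relative interior of $P$.

## 2. The mean value inequality

**DEFINITION 2.1**

Let $x\in\operatorname{ri}P$, and let $L$ be the linear space parallel to $P$. Put

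$$\varphi(y)=\max_{v\in V}\,y\cdot(v-x),\qquad Z=\int_Le^{-\varphi(y)}\,dy .$$

Let $Y\in L$ have density $e^{-\varphi}/Z$. We define $X$ as the vertex that maximizes $Y\cdot v$, and we put $w_v=\Pr(X=v)$. For an arbitrary $x\in P$ we apply this construction to the smallest face containing $x$. If $x$ is a vertex, then $X=x$.

Since $x\in\operatorname{ri}P$, we have $\varphi(y)\ge c|y|$ on $L$ for some $c>0$, so $Z$ is finite. Almost surely the numbers $Y\cdot v$, $v\in V$, are distinct, and we disregard the exceptional set. The event $X=v$ corresponds to the normal cone

$$N_v=\{y\in L:\ y\cdot(v-u)\ge0\ \text{ for all }u\in V\}.$$

On this cone $\varphi(y)=y\cdot(v-x)$, and $w_v>0$.

Every edge of a face is an edge of $P$. In the proofs we may therefore replace $P$ by the smallest face containing $x$, and assume that $x\in\operatorname{ri}P$ and $\dim P\ge1$. In (1), replacing $A$ by its intersection with that face leaves $\Pr(X\in A)$ unchanged and does not decrease $d_T$.

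**Remark 2.1**

Let $B=\{y\in L:\varphi(y)\le1\}$ be the polar of $P-x$. By homogeneity,

$$\int_{N_v}e^{-\varphi}=(\dim L)!\,\operatorname{vol}(N_v\cap B).$$

Hence $X$ may equally be obtained from a uniform point of $B$.

Suppose that $x$ is rational, and that $P$ is given by a linear optimization oracle and a bound on the encoding length of its vertices. The smallest face containing $x$ can be found in polynomial time [13]. The oracle then decides membership in $B$, which lies between two balls whose radii have polynomial encoding length. Ellipsoidal rounding [13] followed by hit-and-run [17] samples $X$ within total variation distance $\delta$, in time polynomial in the input size and $\log(1/\delta)$.

The following identity describes the kernel of Izmestiev's matrix [15]. See Winter [28] for its connection with Wachspress coordinates, and Fathi [11] for a smooth counterpart.

**PROPOSITION 2.1**

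*Let $x\in\operatorname{ri}P$. There are numbers $c_{uv}=c_{vu}>0$, one for each edge, such that*

$$w_v(v-x)=\sum_{u\sim v}c_{uv}(v-u)\qquad(v\in V).\tag{2}$$

*In particular, $\mathbb EX=x$.*

*Proof*

The facets of $N_v$ are the cones $N_u\cap N_v$ with $u\sim v$. Their outer unit normals are $(u-v)/|u-v|$. Put

$$c_{uv}=\frac1{Z\,|u-v|}\int_{N_u\cap N_v}e^{-\varphi}\,d\sigma,$$

where $\sigma$ is surface measure (counting measure if $\dim L=1$). Integrate the gradient of the exponentially decaying function $e^{-y\cdot(v-x)}$ over $N_v$. The divergence theorem gives (2). When (2) is summed over $v$, the terms on the right cancel in pairs. ∎

We next describe the distributions produced by pipage rounding. Let $\Lambda(z)$, $z\in P$, be the smallest family of sets of probability distributions on $V$ with the following two properties.

- The point mass $\delta_v$ belongs to $\Lambda(v)$.
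- Let $z=\theta z'+(1-\theta)z''$, where $z',z''\in P$, $0\le\theta\le1$, and $z'-z''$ is zero or parallel to an edge. Then $\theta\Lambda(z')+(1-\theta)\Lambda(z'')\subset\Lambda(z)$.

Each $\Lambda(z)$ is convex. It is also nonempty, by the argument of [26]. Indeed, if $z$ is not a vertex, draw through $z$ a line parallel to an edge of the smallest face containing $z$. This line meets the relative boundary of the face in two points, and we use induction on the dimension. By construction, each $\lambda\in\Lambda(z)$ has mean $z$ and satisfies

$$f(z)\le\sum_v\lambda_vf(v)\qquad\text{for every edge-convex }f.\tag{3}$$

**PROPOSITION 2.2**

*If $f$ is edge-convex, then $t\mapsto\mathbb Ef\big(x+t(X-x)\big)$ is nondecreasing on $[0,1]$. In particular, $f(x)\le\mathbb Ef(X)$.*

*Proof*

Write $v^t=x+t(v-x)$, and suppose first that $f$ is smooth. By (2),

$$\frac d{dt}\sum_vw_vf(v^t)=\sum_{\text{edges }uv}c_{uv}\,\big(\nabla f(v^t)-\nabla f(u^t)\big)\cdot(v-u).$$

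Every term is nonnegative, because $f$ is convex on the segment $[u^t,v^t]$.

A general edge-convex $f$ is continuous on $\operatorname{ri}P$. To see this, take a basis of $L$ consisting of edge directions. In these coordinates $f$ is convex in each variable. On a small coordinate box it is bounded above by its values at the corners. It is bounded below by reflecting one coordinate at a time about the centre. Hence it is Lipschitz in each variable on a smaller box.

Convolution in $L$ with a smooth nonnegative kernel of small support preserves convexity along edge directions. Thus $f$ is a uniform limit of smooth edge-convex functions on $x+t(P-x)$, for each $t<1$. This proves monotonicity on $[0,1)$.

Finally, choose $\lambda^t\in\Lambda(v^t)$. The only distribution on $V$ with mean $v$ is $\delta_v$, so $\lambda^t\to\delta_v$ as $t\to1$. By (3), $\limsup_{t\to1}f(v^t)\le f(v)$. This extends the monotonicity to $t=1$. ∎

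Propositions 2.1 and 2.2 prove part (i) of theorem 1.1.

**COROLLARY 2.2.1**

*The distribution of $X$ belongs to the closure of $\Lambda(x)$.*

*Proof*

For $g:V\to\mathbb R$, put $f(z)=\inf_{\lambda\in\Lambda(z)}\sum_v\lambda_vg(v)$. This function is edge-convex and agrees with $g$ on $V$. Therefore $f(x)\le\mathbb Eg(X)$. So no linear functional strictly separates the distribution of $X$ from the convex set $\Lambda(x)$. ∎

Define the *regret* of a vertex $u$ by

$$r(u)=Y\cdot(X-u)\ge0 .$$

The next inequality is a case of the concavity property used in [9]. The idea of deriving concentration from such inequalities is found in Bobkov and Ledoux [4].

**PROPOSITION 2.3**

*Let $x\in\operatorname{ri}P$. For every $g:V\to\mathbb R$,*

$$\mathbb E\exp\Big(\min_{u\in V}\,[g(u)+r(u)]\Big)\le\exp\big(\mathbb Eg(X)\big).\tag{4}$$

*Proof*

Put

$$Z(t)=\int_L\exp\Big(\min_u\,[t\,g(u)-y\cdot(u-x)]\Big)\,dy=Z\cdot\mathbb E\exp\Big(\min_u\,[t\,g(u)+r(u)]\Big).$$

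The integrand is log-concave in $(t,y)$. By Prékopa's theorem [21], which states that marginals of log-concave functions are log-concave, $\log Z(t)$ is concave.

As $t\downarrow0$, the quotient $t^{-1}\min_u[tg(u)+r(u)]$ tends almost surely to $g(X)$, and it is bounded in absolute value by $\max|g|$. Hence the right derivative of $\log Z(t)$ at $0$ is $\mathbb Eg(X)$. Concavity gives $\log Z(1)-\log Z(0)\le\mathbb Eg(X)$. ∎

## 3. Concentration over a 0–1 polytope

In this section $V\subset\{0,1\}^n$, and adjacent vertices differ in at most $m$ coordinates. We assume that $x\in\operatorname{ri}P$ and delete the coordinates that are constant on $P$, so that $0<x_i<1$.

For $v\in V$, let $p_i^v$ be the orthogonal projection of $(2v_i-1)e_i$ onto $L$. Then

$$p_i^v\cdot(v-z)=|v_i-z_i|\qquad(z\in P).\tag{5}$$

Let $X^i$ be the vertex of least regret among those whose $i$th coordinate differs from $X_i$. We call $M_i=r(X^i)$ the *margin* of $i$. Margins of this kind are familiar from the isolation lemma [18].

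**PROPOSITION 3.1**

*(a) $X^i$ is adjacent to $X$.*

*(b) $\sum_iM_i\,|u_i-X_i|\le m\,r(u)$ for every $u\in V$.*

*(c) $\Pr(M_i\ge t\mid X=v)=\exp(-t\,|v_i-x_i|)$ for $t\ge0$.*

*Proof*

The edges at $X$ generate the tangent cone at $X$. So for $u\in V$ we can write $u-X=\sum_{z\sim X}\beta_z(z-X)$ with $\beta_z\ge0$. For fixed $i$, the nonzero numbers $z_i-X_i$ all have the same sign. Therefore

$$r(u)=\sum_{z\sim X}\beta_z\,r(z),\qquad |u_i-X_i|=\sum_{z\sim X}\beta_z\,|z_i-X_i| .\tag{6}$$

Take $u=X^i$. The coefficients of the neighbours with $z_i\ne X_i$ sum to one, so one of these neighbours has regret at most $r(X^i)$. Distinct vertices have distinct regrets, and (a) follows.

If $z\sim X$, then $M_i\le r(z)$ for each of the at most $m$ indices with $z_i\ne X_i$. Thus (b) holds for neighbours of $X$, and (6) extends it to all vertices.

The event $\{X=v,\ M_i\ge t\}$ says that $Y\cdot(v-u)\ge t|v_i-u_i|$ for every $u\in V$. By (5), this means $Y\in N_v+tp_i^v$. Translation by $tp_i^v$ multiplies the density on $N_v$ by $e^{-t|v_i-x_i|}$, which proves (c). ∎

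We first obtain a one-sided inequality with the best possible constant. For product measures, inequalities of this type go back to Marton [12].

**PROPOSITION 3.2**

*Let $g:V\to\mathbb R$ and $a_i:V\to[0,\infty)$ satisfy*

$$g(v)-g(u)\le\sum_ia_i(v)\,|v_i-u_i|\qquad(u,v\in V).\tag{7}$$

*Then*

$$\mathbb E\exp\Big(g(X)-\frac m2\sum_i|X_i-x_i|\,a_i(X)^2\Big)\le\exp\big(\mathbb Eg(X)\big).\tag{8}$$

*Proof*

By (7) and proposition 3.1(b), every vertex $u$ satisfies

$$g(u)+r(u)\ge g(X)-\sum_i\big(a_i(X)-M_i/m\big)^+ .$$

By proposition 3.1(c),

$$\mathbb E\Big[\big(a_i(X)-M_i/m\big)^+\Bigm|X\Big]=\int_0^{a_i(X)}\Pr(M_i<ms\mid X)\,ds\le\frac m2\,|X_i-x_i|\,a_i(X)^2 .$$

Insert the first estimate in (4), and apply Jensen's inequality conditionally on $X$. ∎

**COROLLARY 3.2.1**

*If (7) holds and $\sum_ia_i(v)^2\le1$ for every $v$, then*

$$\Pr\big(g(X)\ge\mathbb Eg(X)+t\big)\le e^{-t^2/(2m)}\qquad(t\ge0).$$

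*Proof*

Apply (8) to $\lambda g$ with $\lambda=t/m$, and use Markov's inequality. ∎

**COROLLARY 3.2.2**

*Suppose that (7) holds with constants $a_i\in[0,1]$, and put $\sigma^2=\sum_ia_i^2x_i(1-x_i)$. Then, for $t>0$,*

$$\Pr\big(|g(X)-\mathbb Eg(X)|\ge t\big)\le2\exp\Big(-\frac{t^2}{16m\sigma^2+4mt}\Big).$$

*Proof*

The function $W(v)=\sum_ia_i^2|v_i-x_i|$ has mean $2\sigma^2$. It satisfies (7) with coefficients $a_i^2|v_i-x_i|$. Applying (8) to $\theta W$ gives

$$\mathbb Ee^{\theta W(X)/2}\le e^{2\theta\sigma^2}\qquad(0\le\theta\le1/m).$$

Both $g$ and $-g$ satisfy (7), so (8) also gives, for every real $\lambda$,

$$\mathbb E\exp\big(2\lambda(g(X)-\mathbb Eg(X))-2m\lambda^2W(X)\big)\le1 .$$

Take $\theta=4m\lambda^2$ and use the Cauchy–Schwarz inequality. We obtain $\mathbb Ee^{\lambda(g(X)-\mathbb Eg(X))}\le e^{4m\lambda^2\sigma^2}$ for $|\lambda|\le1/(2m)$. Now use Markov's inequality with $|\lambda|=t/(8m\sigma^2+2mt)$. ∎

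Corollary 3.2.1 bounds the deviation of $d_T(X,A)$ above its mean. It remains to bound the mean itself when $A$ has small probability. For this we compare $X$ with a second vertex that depends on the same $Y$, and we control the margins conditionally on that second vertex.

Given $g:V\to\mathbb R$, let $U$ be the almost surely unique vertex that maximizes $Y\cdot u-g(u)$. Equivalently, $U$ minimizes $g(u)+r(u)$. Put

$$S_i=\{j:\ X^i_j\ne X_j\}.$$

Then $i\in S_i$, and $S_i$ has at most $m$ elements by proposition 3.1(a). Call a sequence of indices $j_1,\dots,j_k$ *triangular* if

$$j_l\notin S_{j_1}\cup\dots\cup S_{j_{l-1}}\qquad\text{for every }l.$$

Whether a sequence is triangular depends on $Y$.

**PROPOSITION 3.3**

*Fix $g$, a vertex $u$ with $\Pr(U=u)>0$, indices $j_1,\dots,j_k$, and numbers $\delta_1,\dots,\delta_k\ge0$. Let $H$ be the event that $j_1,\dots,j_k$ is triangular and that*

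$$X_{j_l}\ne u_{j_l},\qquad M_{j_l}\le\delta_l\qquad(l=1,\dots,k).$$

*Then $\Pr(H\mid U=u)\le\delta_1\cdots\delta_k$.*

*Proof*

We may assume that $H$ is nonempty. The indices are then distinct, and we rename them $1,\dots,k$. Write $p_l=p_l^u$.

At any point of $H$, the vectors $X^l-X$ satisfy $p_l\cdot(X^l-X)=1$ and $p_h\cdot(X^l-X)=0$ for $l<h\le k$. Hence $p_1,\dots,p_k$ are linearly independent. Write the points of $L$ as

$$y=y^0+\sum_{l=1}^kt_lp_l,$$

with $y^0$ in a fixed complementary subspace. By Fubini's theorem, it suffices to prove the bound for each fixed $y^0$. We do this by bounding first a volume and then a density.

Consider the sets of vertices

$$V_0=\{v:\ v_h\ne u_h\ \text{ for }1\le h\le k\},\qquad V_l=\{v:\ v_l=u_l,\ v_h\ne u_h\ \text{ for }l<h\le k\}.$$

On $H$ we have $X\in V_0$ and, by triangularity, $X^l\in V_l$. Therefore, on $H$,

$$M_l=\max_{v\in V_0}y\cdot(v-u)-\max_{v\in V_l}y\cdot(v-u).$$

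By (5),

$$y\cdot(v-u)=y^0\cdot(v-u)-\sum_ht_h|v_h-u_h| .$$

So the first maximum is a constant minus $t_1+\dots+t_k$. The second is a function of $t_1,\dots,t_{l-1}$ minus $t_{l+1}+\dots+t_k$. Hence, on $H$,

$$M_l=\gamma_l(t_1,\dots,t_{l-1})-t_l$$

for a continuous function $\gamma_l$. Given $t_1,\dots,t_{l-1}$, the condition $0\le M_l\le\delta_l$ confines $t_l$ to an interval of length $\delta_l$. Thus the set of $t\in\mathbb R^k$ for which $H$ occurs has Lebesgue measure at most $\delta_1\cdots\delta_k$.

Let $Q$ be the set of $t$ for which $u$ maximizes $y\cdot v-g(v)$. By (5), $Q+\mathbb R^k_+\subset Q$. Moreover, $\varphi$ is sublinear and $\varphi(p_l)=|u_l-x_l|\le1$. So for every $t\in Q$,

$$\int_Qe^{-\varphi(y(t'))}\,dt'\ \ge\ \int_{\mathbb R^k_+}e^{-\varphi(y(t))-s_1-\dots-s_k}\,ds\ =\ e^{-\varphi(y(t))}.$$

The conditional density of $t$, given $y^0$ and $U=u$, is therefore at most one. Together with the volume bound, this proves the claim. ∎

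**PROPOSITION 3.4**

*If $A\subset V$ and $\Pr(X\in A)=e^{-K}$, then*

$$\mathbb E\,d_T(X,A)\le(2+2\sqrt e)\sqrt{m(K+1)} .$$

*Proof*

Write $\Pr_A$ and $\mathbb E_A$ for probability and expectation conditioned on $X\in A$.

*Step 1: choice of $U$.* We choose $g$ so that $\Pr_A(U=u)=w_u$ for all $u$. This is the usual semidiscrete transport construction [3]. Consider

$$\Phi(g)=\mathbb E_A\min_u\,[g(u)+r(u)]-\sum_uw_ug(u).$$

Ties have probability zero, so $\Phi$ is differentiable, with partial derivatives $\Pr_A(U=u)-w_u$. Adding a constant to $g$ does not change $\Phi$. If $\min g=0$, then

$$\Phi(g)\le\mathbb E_A\max_ur(u)-\sum_uw_ug(u),$$

and the right side tends to $-\infty$ as $\max g\to\infty$, because all $w_u$ are positive. Hence $\Phi$ has a maximizer, which is the required $g$.

For this $g$, inequality (4) and Jensen's inequality give

$$\exp\Big(\sum_uw_ug(u)\Big)\ge e^{-K}\,\mathbb E_Ae^{g(U)+r(U)}\ge\exp\Big(-K+\sum_uw_ug(u)+\mathbb E_A\,r(U)\Big).$$

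Consequently,

$$\mathbb E_A\,r(U)\le K.\tag{9}$$

*Step 2: division of the coordinates.* For each $u\in V$, let $\alpha(u)$ attain the maximum in the definition of $d_T(u,A)$. By the choice of $g$,

$$\mathbb E\,d_T(X,A)=\mathbb E_A\,d_T(U,A)\le\mathbb E_A\sum_{i:\,X_i\ne U_i}\alpha_i(U).\tag{10}$$

Fix $\tau,\kappa>0$, and divide the indices with $X_i\ne U_i$ into three classes.

- Those with $\alpha_i(U)>\tau$ contribute at most $1/\tau$ to the last sum, because $|\alpha(U)|\le1$.
- Of the rest, those with $M_i>\kappa\alpha_i(U)$ contribute at most $m\,r(U)/\kappa$, by proposition 3.1(b).
- The remaining indices will be called *critical*. They satisfy $\alpha_i(U)\le\tau$ and $M_i\le\kappa\alpha_i(U)$. Denote their contribution by $D$.

From (9) and (10),

$$\mathbb E\,d_T(X,A)\le\frac1\tau+\frac{mK}\kappa+\mathbb E_AD.\tag{11}$$

*Step 3: the critical indices.* We first work without conditioning on $A$. For $k\ge1$, let

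$$T_k=\sum\alpha_{j_1}(U)\cdots\alpha_{j_k}(U),$$

where the sum runs over all triangular sequences of $k$ critical indices. Apply proposition 3.3 with $\delta_l=\kappa\alpha_{j_l}(u)$. This gives

$$\mathbb E[T_k\mid U=u]\le\Big(\kappa\sum_j\alpha_j(u)^2\Big)^k\le\kappa^k .$$

When a triangular sequence of length $l-1$ is extended, at most $(l-1)m$ critical indices are excluded, and each has weight at most $\tau$. Thus $D\ge e\kappa+(k-1)m\tau$ implies $T_k\ge(e\kappa)^k$. By Markov's inequality, this event has probability at most $e^{-k}$. Taking $k=\lfloor s\rfloor+1$, we get

$$\Pr(D\ge e\kappa+m\tau s)\le e^{-s}\qquad(s\ge0).$$

Under $\Pr_A$, the same event has probability at most $\min\{1,e^{K-s}\}$. Integration over $s$ gives

$$\mathbb E_AD\le e\kappa+m\tau(K+1).$$

Substitute this in (11), with $\tau=1/\sqrt{m(K+1)}$ and $\kappa=\sqrt{m(K+1)/e}$. ∎

*Proof of theorem 1.1(ii)*

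We may assume that $t>0$ and that the two probabilities in (1) are positive. Denote them by $e^{-K}$ and $e^{-K'}$.

By the triangle inequality, $g=d_T(\cdot,A)$ satisfies (7) with $a_i(v)=\alpha_i(v)$. Corollary 3.2.1 and proposition 3.4 give

$$t\le\mathbb E\,d_T(X,A)+\sqrt{2mK'}\le\sqrt m\,\Big((2+2\sqrt e)\sqrt{K+1}+\sqrt{2K'}\Big).$$

Since $(2+2\sqrt e)^2+2<32$, the Cauchy–Schwarz inequality yields

$$t^2\le32m\,(K+K'+1).$$

The two events in (1) are disjoint, so $K+K'\ge\log4>1$. Therefore $t^2\le64m(K+K')$, which is (1). ∎

**COROLLARY 3.4.1**

*Let $g:\mathbb R^n\to\mathbb R$ be convex with Lipschitz constant one, and let $\mu$ be a median of $g(X)$. Then*

$$\Pr\big(|g(X)-\mu|\ge t\big)\le4e^{-t^2/(64m)}\qquad(t\ge0).$$

*Proof*

Taking for $\alpha$ the absolute values of a subgradient at $v$ shows that $g(v)\ge s+t$ implies $d_T(v,\{u\in V:g(u)\le s\})\ge t$. Apply (1) with $s=\mu$ and with $s=\mu-t$. ∎

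**Remark 3.1**

Suppose that the adjacent vertices $u$ and $v$ differ exactly on a set $J$ of $m$ coordinates. The only distribution on $V$ with mean $x=(u+v)/2$ gives probability $1/2$ to each of them. Since $d_T(v,\{u\})=\sqrt m$, the number $64m$ in (1) cannot be replaced by anything below $m/\log4$.

Now take $a_i(z)=\lambda|z_i-u_i|$ for $i\in J$, take $a_i=0$ otherwise, and put $g=\sum_ia_i$. With a constant $\kappa$ in place of $m$, inequality (8) reads

$$\tfrac12\big(1+e^{\lambda m-\kappa m\lambda^2/4}\big)\le e^{\lambda m/2}.$$

Comparing the terms of order $\lambda^2$ gives $\kappa\ge m$. Thus, for every 0–1 polytope, the best constant in (8) that a mean-preserving rounding can achieve at all points is exactly the largest number of coordinates changed by an edge.

**Remark 3.2**

Membership in $\Lambda(x)$ does not imply concentration. Let $n=4k$, $P=\{z\in[0,1]^n:\sum_iz_i=2k\}$ and $x=(\frac12,\dots,\frac12)$. Fix two perfect matchings of the coordinates with no common pair. Choose one of them at random, and select one element from each of its pairs, uniformly and independently. The resulting distribution lies in $\Lambda(x)$.

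Let $g(z)$ be the sum of $|z_i-z_j|$ over the pairs of the first matching. This function is convex with Lipschitz constant $\sqrt n$. It equals $n/2$ if the first matching is chosen, and has mean $n/4$ otherwise. Hence its standard deviation is of order $n$, whereas corollary 3.4.1 gives $O(\sqrt n)$ for our rule.

## 4. The box case

If $P=[0,1]^n$, the coordinates of $Y$ are independent, and so are those of $X$. Our rule is then independent rounding. We now allow linear side constraints:

$$P=\{z\in[0,1]^n:\ Cz=b\},\qquad\operatorname{rank}C=k.\tag{12}$$

The vertices need not be integral, but each has at most $k$ fractional coordinates. By proposition 2.4 of [26], a function that is convex in every group of $k+1$ variables is edge-convex on $P$, so proposition 2.2 applies to it. The one-sided concentration inequality also extends to this case.

**PROPOSITION 4.1**

*Let $P$ be given by (12), and let $g$ satisfy (7). Denote by $a^{(k)}(v)$ the sum of the $k$ largest numbers $a_i(v)$. Then*

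$$\mathbb E\exp\Big(g(X)-a^{(k)}(X)-\frac12\sum_i|X_i-x_i|\,a_i(X)^2\Big)\le\exp\big(\mathbb Eg(X)\big).$$

*In particular, if $g:\mathbb R^n\to\mathbb R$ is convex with Lipschitz constant one, then*

$$\Pr\big(g(X)\ge\mathbb Eg(X)+\sqrt k+t\big)\le e^{-t^2/2}\qquad(t\ge0).$$

*Proof*

Fix and delete the integral coordinates of $x$. This does not increase the rank of $C$, and afterwards $L=\ker C$.

The cone $N_v$ is generated by the vectors $p_i^v$ with $v_i\in\{0,1\}$, defined as in section 3. They still satisfy (5). Triangulate each $N_v$ using these generators, and condition on the simplicial cone that contains $Y$. This cone determines $X=v$ and a set $J$ that omits at most $k$ indices. On it,

$$Y=\sum_{i\in J}\xi_ip_i^v,\qquad\varphi(Y)=\sum_{i\in J}\xi_i|v_i-x_i|,\qquad r(u)=\sum_{i\in J}\xi_i|v_i-u_i| .$$

Hence the coefficients $\xi_i$ are exponential variables with rates $|v_i-x_i|$. Since $|v_i-u_i|\le1$, inequality (7) gives

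$$g(u)+r(u)\ge g(v)-a^{(k)}(v)-\sum_{i\in J}\big(a_i(v)-\xi_i\big)^+ .$$

The conditional mean of the $i$th term of the last sum is at most $\frac12|v_i-x_i|\,a_i(v)^2$. The first claim follows from (4) and Jensen's inequality.

For the second claim, apply the first to $tg$, with coefficients given by the absolute values of a subgradient of $tg$. Then $a^{(k)}\le t\sqrt k$ and $\sum_ia_i^2\le t^2$, and Markov's inequality completes the proof. ∎

## 5. The matroid case

Let $P$ be the base polytope or the independent set polytope of a matroid. Every edge of $P$ is parallel to a vector $e_i$ or $e_i-e_j$ [27]. Hence section 3 applies with $m=2$. The next proposition completes the proof of theorem 1.1.

**PROPOSITION 5.1**

*Let $0<x_i<1$. The conditional distributions of $X$ given $X_i=1$ and given $X_i=0$ have a coupling $(v,u)$ in which $u=v-e_i$ or $u=v-e_i+e_j$ for some $j\neq i$. Consequently, for every nondecreasing function $g$ of the coordinates other than $i$,*

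$$\mathbb E[g(X)\mid X_i=1]\le\mathbb E[g(X)\mid X_i=0].$$

*Proof*

The $i$th coordinate of (2) gives

$$\sum_{u\sim v,\ u_i=0}c_{uv}=(1-x_i)\,w_v\quad\text{if }v_i=1,\qquad\qquad\sum_{v\sim u,\ v_i=1}c_{uv}=x_i\,w_u\quad\text{if }u_i=0 .$$

Give probability $c_{uv}/\big(x_i(1-x_i)\big)$ to each adjacent pair with $v_i=1$ and $u_i=0$. The two marginals are $w_v/x_i$ and $w_u/(1-x_i)$, as required. Every such pair has the stated form, so $v_j\le u_j$ for all $j\ne i$. ∎

For a submodular function $g:\{0,1\}^n\to\mathbb R$, let $\hat g$ be its multilinear extension. The first assertion below is the submodular dominance of [22].

**PROPOSITION 5.2**

*For every submodular $g$, the mean $\mu=\mathbb Eg(X)$ is at least $\hat g(x)$. Suppose in addition that $g$ is nondecreasing, that $g(0)=0$, and that $g(e_i)\le1$ for all $i$. Then, for $t>0$ and $0\le s<t$,*

$$\Pr\big(g(X)\ge\mu+t\big)\le\exp\Big(-\frac{t^2}{4(\mu+t)}\Big),$$

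$$\Pr\big(g(X)\le s\big)\,\Pr\big(g(X)\ge t\big)\le\exp\Big(-\frac{(t-s)^2}{128\,t}\Big).$$

*Proof*

The function $\hat g$ is affine along $e_i$ and convex along $e_i-e_j$ [7]. So proposition 2.2 gives $\mu\ge\hat g(x)$.

Add the elements of $v$ one at a time, and let $a_i(v)\in[0,1]$ be the increment of $g$ when $i$ is added. Put $a_i(v)=0$ if $v_i=0$. Then $\sum_ia_i(v)=g(v)$. Monotonicity and submodularity give $g(u)\ge\sum_ia_i(v)u_i$ for every $u$. Hence (7) holds, and $\sum_ia_i(v)^2\le g(v)$.

Inequality (8), applied to $\lambda g$ with $m=2$, now gives $\mathbb Ee^{(\lambda-\lambda^2)g(X)}\le e^{\lambda\mu}$. Markov's inequality with $\lambda=t/(2\mu+2t)$ proves the first bound.

If $g(v)\ge t$, the weights $a(v)/\sqrt{g(v)}$ show that

$$d_T\big(v,\{u\in V:g(u)\le s\}\big)\ge\frac{g(v)-s}{\sqrt{g(v)}}\ge\frac{t-s}{\sqrt t}.$$

The second bound follows from (1). ∎

**Remark 5.1**

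Let $P=\{z\in[0,1]^n:\sum_iz_i=k\}$ with $k$ an integer, and let $0<x_i<1$. Identify a vertex with its support $B$. Represent $y$, modulo constant vectors, by requiring $\min_{i\in B}y_i=0$. Dividing the normal cone according to the index that attains this minimum, we find

$$w_B\ \propto\ \sum_{l\in B}(1-x_l)\ \prod_{i\in B}\frac{x_i}{1-x_i}.$$

This is Sampford's sampling design [23]. For $k=1$, where $P$ is a simplex, it selects $e_i$ with probability $x_i$. Our rule can thus be seen as an extension of Sampford's design to all polytopes.

Sampford's design is strongly Rayleigh [6], and hence negatively associated. We do not claim negative association for general matroids.
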